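\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Fb}{\overline{F}}
\newcommand{\uW}{\underline{W}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter
\title{The Price of an Unknown Tail in a Heavily Loaded M/G/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of an Unknown Tail}
\institute{}
\maketitle

\begin{abstract}
Kamble and Walrand showed that, at a fixed load $\rho$, an M/G/1 queue can be scheduled almost optimally from its service time distribution truncated at a large level $s$. We determine, up to logarithms, how much must be lost when the load is high. Take unit arrival rate, service times with a bounded moment of order $\alpha\in(1,2]$, and policies that keep no data from one busy period to the next. Let $s\ge2$ and let $x=s^{1-\alpha}/(1-\rho)$ be large. Then every policy that is given only the load and the truncated distribution exceeds the optimal mean sojourn time by $\Omega(\sqrt x)$ for some distribution. A policy that learns the tail during the busy period loses $O(\sqrt x\log^{5/2}x)$, whereas the worst-case loss of the Kamble--Walrand policy is of order $x^2$.
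\end{abstract}

\section{Introduction}

Consider a single server that may preempt jobs and wants to keep their mean sojourn time small. If service times are revealed on arrival, the shortest remaining processing time (SRPT) rule is optimal \cite{schrage}. If they are hidden and arrivals are Poisson, the Gittins index rule is optimal \cite{gittins,sh}, but computing it requires the whole service time distribution, including a tail that is rarely observed.

Kamble and Walrand \cite{kw} showed that the tail can be dispensed with. Their objective is the total sojourn time in one busy period. Their policy, PO-LCFS, schedules the first $s$ units of each job optimally for the truncated distribution, and serves what remains at low priority in last-come-first-served order. For a fixed distribution and load, its loss tends to zero as $s$ grows. Their bound deteriorates as the load approaches one, which is when scheduling matters most.

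Later work has treated other kinds of imperfect knowledge. Ramakrishna, Harlev and Scully \cite{rhs} and Gast, Gaujal and Obrecht \cite{ggo} construct nearly optimal index policies from complete service times sampled in advance. Moseley et al.\ \cite{mnpz} make the Gittins rule robust to small errors in the distributions. With no knowledge of the distribution and no samples, the best guarantee that we know of is that of Bansal, Kamphorst and Zwart \cite{bkz}. They show that, under moment assumptions, randomized multilevel feedback is within a factor $O(\log\frac1{1-\rho})$ of SRPT, and hence of the Gittins rule.

Is the deterioration at high load a defect of PO-LCFS, or is it the price of not knowing the tail? How small can any policy make it? We show that the loss of PO-LCFS can be reduced to roughly its fourth root in the worst case, and no further.

\subsection{An overview of the results}

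Suppose that the service times have a bounded moment of order $\alpha\in(1,2]$. Jobs longer than $s$ can then carry a load of order $s^{1-\alpha}$. The relevant parameter is the ratio of this load to the spare capacity,
\begin{equation}\label{x}
x=\frac{s^{1-\alpha}}{1-\rho}.
\end{equation}
For large $x$, the worst-case loss of PO-LCFS is of order $x^2$. The smallest worst-case loss of any policy with the same information is $\sqrt x$, up to a power of $\log x$.

The lower bound comes from an example in which about $x$ long jobs have arrived in the current busy period, and a constant fraction of them are still waiting. Their hazard rates can be estimated only to within $x^{-1/2}$. The server therefore cannot tell in which order to serve them, and the wrong order costs $x\cdot x^{-1/2}$.

For the upper bound we replace LCFS by a rule that learns. The long jobs that it must learn from are mostly unfinished, so it pushes earlier jobs further and uses them to decide where later jobs should pause. The same rule can be run with no information at all. It is then asymptotically optimal in heavy traffic for every distribution with a finite moment of some order above two.

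We use several known ideas. The accounting by charges is Weber's prevailing charge argument \cite{weber}, and is close to the formula of Scully, Grosof and Harchol-Balter \cite{sgh} that writes queue length as an integral of workloads. The lower bound uses Le Cam's two-point method \cite{tsybakov}. The learning rule is a form of successive elimination \cite{emm} with one-sided feedback \cite{zc}, and its analysis prices the server's time as in dual fitting \cite{agk}.

\section{Model and Results}

Choose the unit of time so that the arrival rate is one. Service times are distributed as $X>0$, with c.d.f.\ $F$, tail $\Fb=1-F$ and mean $\rho<1$. Put $\eta=1-\rho$, and let $F^s$ be the distribution of $X\wedge s=\min(X,s)$. The \emph{age} of a job is the service that it has received.

As in \cite{kw}, a policy $u$ schedules a single busy period, of length $B$. It is work-conserving and non-anticipating. It may preempt, randomize, and use everything that it has observed in that busy period. Let $V(u)$ be the expected sum of the sojourn times, and let $V^*$ be its minimum when $F$ is known. For a process $Z$ that vanishes when the system is empty, write $\av Z=\eta E\int_0^BZ(t)\,dt$. This is the stationary mean of $Z$ when the policy is restarted in each busy period. If $N$ is the number of jobs present, then $\av N=\eta V(u)$, which is also the mean sojourn time. We put $N^*=\eta V^*$ and define the \emph{loss}
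$$\ell(u,F)=\eta\,(V(u)-V^*)=\av N-N^*.$$
Preemptive LCFS shows that $N^*\le\rho/\eta$.

Fix $\alpha\in(1,2]$ and $M\ge2$. Let $\mathcal F_\rho$ be the set of distributions with $E(X)=\rho$ and $E(X^\alpha)\le M$. Throughout, $c$, $C$ and $x_0$ are positive constants that depend at most on $\alpha$ and $M$, and $x$ is given by (\ref{x}).

\begin{definition}
The price of truncation at $s$ is
$$\mathcal L(s,\rho)=\inf_{u(\cdot)}\ \sup_{F\in\mathcal F_\rho}\ell(u(F^s),F),$$
where $u(\cdot)$ assigns a policy to each truncated distribution, and may depend on $s,\rho,\alpha,M$.
\end{definition}

\begin{theorem}\label{main}
If $s\ge2$ and $x\ge x_0$, then
$$c\sqrt x\ \le\ \mathcal L(s,\rho)\ \le\ C\sqrt x\,\log^{5/2}x .$$
\end{theorem}

\begin{theorem}\label{blind}
There is one policy $u^0$, which does not depend on $F,\rho,\alpha$ or $M$, such that for all $\rho<1$ and $F\in\mathcal F_\rho$,
$$\ell(u^0,F)\le C\Big(\sqrt{N^*}\log^2\frac2\eta+\log^4\frac2\eta\Big).$$
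If $X=\rho X_0$, where $X_0$ is fixed, $E(X_0)=1$ and $E(X_0^\xi)<\infty$ for some $\xi>2$, then $V(u^0)/V^*\to1$ as $\rho\to1$.
\end{theorem}

The square root in Theorem \ref{blind} is also best possible. Indeed, for small $\eta$, Theorem \ref{main} with $s=2$ gives every policy a loss of at least $c\eta^{-1/2}\ge c\sqrt{N^*}$ for some $F$.

Let $y_i$ be the age of job $i$, and let $W_b=\sum_i(X_i\wedge b-y_i)^+$ be the remaining work at ages below $b$. Let $\uW_b$ be the workload of a queue with the same arrivals and service times $X_i\wedge b$. Then $W_b\ge\uW_b$, with equality if ages below $b$ have priority. By the Pollaczek--Khinchine formula,
\begin{equation}\label{pk}
\av{\uW_b}=\frac{E((X\wedge b)^2)}{2(1-E(X\wedge b))}\le\frac1\eta\int_0^ba\Fb(a)\,da .
\end{equation}
We first evaluate PO-LCFS.\footnote{We order its low priority queue by the original arrival times. The lower bound in Proposition \ref{polcfs} holds for any order.}

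\begin{proposition}\label{polcfs}
If $s\ge2$ and $x\ge x_0$, the worst-case loss of PO-LCFS over $\mathcal F_\rho$ lies between $cx^2$ and $Cx^2$.
\end{proposition}
\begin{proof}
By the first step of the proof in \cite{kw}, the loss is at most the mean number of low priority jobs. A job longer than $s$ leaves within the busy period generated by its own size and the work $\uW_s$ that it finds. Little's law gives
\begin{equation}\label{kwbound}
\ell\le\frac{E(X;X>s)}{\eta}+\frac{\Fb(s)E((X\wedge s)^2)}{2\eta^2}\le Mx+\frac{M^2x^2}2 .
\end{equation}

Conversely, let $X=s+\eta$ with probability $\beta=s^{-\alpha}/4$, and otherwise let $X=h$, where $h\in(0,1)$ makes the mean $\rho$. This distribution is in $\mathcal F_\rho$. Under PO-LCFS a long job stays until the high priority queue empties. That queue has spare capacity at most $2\eta$, so the mean number of long jobs is at least $\beta\av{\uW_s}/(2\eta)\ge x^2/128$.

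Now give priority to ages below $h$, with first-come-first-served (FCFS) order in both age bands. This minimizes the number of jobs of age below $h$, and hence the mean number of short jobs. The mean number of long jobs is at most $\beta(\av{W_\infty}+s+\eta)/(1-h)$. This is at most $Cx$, since $1-h\ge\beta s/2$ and $\av{W_\infty}\le Csx$. \qed
\end{proof}

\subsection{Charges}

For a \emph{price} $\mu>0$ and $b\in[0,\infty]$, put
$$g(b)=\int_0^b\Fb,\qquad \phi_\mu(b)=\mu g(b)+\Fb(b).$$
Thus $\phi_\mu(b)$ is the expected cost of serving a job up to age $b$, if service costs $\mu$ per unit and an unfinished job costs one. It is lower semicontinuous, so it has a smallest minimizer $b(\mu)$. Adding the optimality inequalities at two prices shows that $g(b(\mu))$, and hence $b(\mu)$, is non-increasing. Define
$$G(a)=\int_0^\infty\mathbf 1\{b(\mu)>a\}\,d\mu,\qquad H(a)=\int_a^\infty G\Fb,\qquad d(a)=1-\frac{H(a)}{\Fb(a)},$$
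the last when $\Fb(a)>0$. The function $G$ is non-increasing. It is at least $\mu$ before age $b(\mu)$, and at most $\mu$ from that age on.

\begin{lemma}\label{charge}
(a) We have $\Fb(a)-H(a)=\inf_{\mu>0}[\phi_\mu(a)-\phi_\mu(b(\mu))]$. In particular $0\le H\le\Fb$, and $H=\Fb$ at $0$ and at every $b(\mu)$.

(b) Given $X>a$, the variable $q=\int_a^XG$ satisfies $E(q-z)^+\le e^{-z}$ and $P(q\ge z)\le e^{1-z}$ for $z\ge0$. In particular,
\begin{equation}\label{decay}
\Fb(a)\le e^{1-\mu a}\qquad\text{for }a\le b(\mu).
\end{equation}
\end{lemma}
\begin{proof}
The function $v(\mu)=\phi_\mu(b(\mu))$ is concave, with $v(0+)=0$, $v(\infty)=1$ and $v'(\mu)=g(b(\mu))$ almost everywhere. Part (a) follows from
$$H(a)=\int_0^\infty\big(g(b(\mu))-g(a)\big)^+d\mu=\sup_{\mu>0}\,[v(\mu)-\mu g(a)].$$
For (b), let $a_z=\sup\{y:\int_a^yG\le z\}$ and $\psi(z)=E(q-z)^+$. Then
$$\psi(z)=H(a_z)/\Fb(a)\le\Fb(a_z)/\Fb(a)=P(q>z).$$
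So $\psi\le-\psi'$ almost everywhere and $\psi(0)\le1$, which gives $\psi(z)\le e^{-z}$. Finally, $P(q\ge z)\le\psi(z-1)$ for $z\ge1$. \qed
\end{proof}

Call $q_i=\int_{y_i}^{X_i}G$ the remaining \emph{charge} of job $i$. Summing over the jobs present, put
\begin{equation}\label{Q}
Q=\sum_iq_i=\int_0^\infty W_{b(\mu)}\,d\mu,\qquad D=\sum_id(y_i).
\end{equation}
Given the observed history, a job of age $y$ has the law of $X$ given $X>y$. Hence, under every policy and at every time,
\begin{equation}\label{nqd}
E(N)=E(Q)+E(D).
\end{equation}

\subsection{Proof of the lower bound in Theorem \ref{main}}

Put $\beta=s^{-\alpha}/4$ and $\gamma=x^{-1/2}$. Note that $\eta=4\beta s/x$ and $\beta s^2\ge1/4$. Define $F_+$ and $F_-$ by
$$X=\begin{cases}h&\text{with probability }1-\beta,\\ s&\text{with probability }\beta(1-1/x),\\ s(1+K)&\text{with probability }\beta/x,\end{cases}$$
where the \emph{mark} $K$ is a positive integer with
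$$P_\pm(K=1)=\tfrac12\pm\gamma,\qquad P_\pm(K=k\mid K\ge k)=\tfrac12\mp\gamma\quad(k\ge2).$$
In both cases $E(K)=2$, so one value of $h$ makes both means equal to $\rho$. For large $x$ we have $0<h\le1-\beta$ and $E(X^\alpha)\le2$. Thus $F_\pm\in\mathcal F_\rho$ and $F_+^s=F_-^s$. It suffices to show that every policy $u$ has $\ell(u,F_+)+\ell(u,F_-)\ge c\sqrt x$.

\paragraph{The two losses.}
Comparing the values of $\phi_\mu$ at $0$, at the atoms and at $\infty$ gives $G$ as follows.
$$\begin{array}{c|cccc}
&[0,h)&[h,s)&[s,2s)&[2s,\infty)\\\hline
F_+\ &\ (1-\beta)/h\ &\ (1-1/x)/(s-h)\ &\ (\frac12+\gamma)/s\ &\ (\frac12-\gamma)/s\\
F_-\ &(1-\beta)/h&(1-1/x)/(s-h)&1/(2s)&1/(2s)
\end{array}$$
Consider the policy that gives priority to the lower age bands and uses FCFS within each band, with the last two bands merged under $F_-$. It minimizes $W_b$ at the end $b$ of each band. It also has $D\le4$, because $d$ vanishes at the start of each band and at most one job in a band is past its start. Put
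$$\Delta=W_{2s}-\uW_{2s},\qquad U=\sum_{i\text{ present}}\min((y_i-s)^+,s).$$
Under $F_+$, the coefficient of $W_{2s}$ in $Q$ is $2\gamma/s$. Under $F_-$, we have $d(s+y)=y/(2s)$ for $0\le y<s$, and $d(a)\ge1-1/(1+2\gamma)\ge\gamma$ for $a\ge2s$. So $D\ge\gamma U/s$ under $F_-$. Comparing $u$ with the band policy through (\ref{Q}) and (\ref{nqd}) gives
\begin{equation}\label{two}
\ell(u,F_+)\ge\frac{2\gamma}s\av\Delta_+-4,\qquad \ell(u,F_-)\ge\frac\gamma s\av U_--4 .
\end{equation}

\paragraph{A constraint on every schedule.}
Let $T=x^2/\beta$, and let $S$ be the number of jobs longer than $2s$ that arrive in $[-T,0]$. We claim that if $\uW_{2s}>0$ throughout $[-T,0]$, then at time $0$,
\begin{equation}\label{path}
2\Delta+U\ge sS-\uW_{2s}.
\end{equation}
During this interval, $\Delta$ grows at the rate at which ages above $2s$ are served. So at most $\Delta(0)/s$ of the $S$ jobs have left. Each of the others contributes at least $s$ to $U+W_{2s}$. Hence $sS-\Delta\le U+\Delta+\uW_{2s}$, which is (\ref{path}).

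\paragraph{A coupling.}
Run stationary systems under $F_+$ and $F_-$ with the same arrival times and the same values of $X_i\wedge2s$. Attach to each arrival a common random seed, which $u$ uses if that arrival opens a busy period. Couple the marks in the window $[-3T,0]$ maximally, given their number and independently of the past. Consider four events.
\begin{enumerate}
\item Both workloads at time $-3T$ are at most $4sx$. By (\ref{pk}), each has mean at most $sx$ for large $x$. So this event has probability at least $1/2$, and it is independent of the input in the window.

\item $\sup_{[0,3]}|Z-z|<1/32$. Here $sxZ(t)$ is the work at ages below $2s$ that arrives in the first $tT$ time units of the window, minus $tT$. The path $z$ is piecewise linear, with $z(0)=0$, $z(1)=-8$ and $z(2)=z(3)=-8+\frac18$. The process $Z$ is L\'evy, with mean $-5t$, variance between $t$ and $6t$, and jumps at most $2/x$. Every sequence of parameters with $x\to\infty$ therefore has a subsequence along which $Z$ converges to a nondegenerate Brownian motion with drift. The limit gives this event positive probability, so the event has probability at least $c$ for $x\ge x_0$.

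\item All the marks in the window agree. The Hellinger affinity of the two laws of $K$ is $\sum_{k\ge1}(\frac14-\gamma^2)^{k/2}\ge1-C\gamma^2$. Given at most $4x$ marks, they therefore agree with probability at least $\frac12(1-C\gamma^2)^{8x}\ge c$.

\item In the $F_+$ system, the window contains at most $4x$ marks, the work at ages above $2s$ that arrives in its first third is at most $2sx$, and $S\ge7x/16$. The three means are $3x$, $sx$ and $(\frac12-\gamma)x$. By Chebyshev's inequality this event has probability $1-O(1/x)$.
\end{enumerate}
For large $x$, all four events occur together with probability at least $c$. Suppose that they do. Since $4+2-8+\frac1{32}<0$, both systems are empty at a common time in the first third of the window, say at scaled time $\tau\le1$. From then on they coincide. At every scaled time $t\in[2,3]$,
$$\frac{\uW_{2s}}{sx}=Z(t)-\inf_{[\tau,t]}Z\in\Big[\frac1{16},\frac3{16}\Big].$$
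So (\ref{path}) gives $2\Delta+U\ge sx/4$, where $\Delta$ and $U$ have the same values in both systems. Hence $2\av\Delta_++\av U_-\ge csx$. By (\ref{two}), the two losses add up to at least $c\sqrt x-8$. \qed

\subsection{A rule that learns}

The rule keeps an upper estimate of $b(\mu)$ for every price $\mu$, and lowers it as jobs are observed.

Number the jobs in order of arrival and split them into consecutive \emph{epochs}, where epoch $r\ge1$ has $n_r=100^{2^r}$ jobs. Each epoch makes its own estimates. Consider an epoch of $n$ jobs, renumber them $1,\dots,n$, and put $\kappa=40\log n$. \emph{Phase} $0$ consists of job $1$. For $m\ge1$, phase $m$ consists of the jobs $j_m<i\le100j_m$, where $j_m=100^{m-1}$. There are at most $\kappa$ phases.

Let $\Fb_m$ be the empirical tail of the first $j_m$ jobs, and let $\phi^m_\mu$ be $\phi_\mu$ computed from $\Fb_m$. Put
$$z_m=\sqrt{\kappa/j_m},\qquad\widehat w_m(a)=3\kappa z_m\Big(\sqrt{\Fb_m(a)}+z_m\Big).$$
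An age $b$ \emph{passes test $m$} at price $\mu$ if
$$\phi^m_\mu(b)\le\phi_\mu^m(a)+4\widehat w_m(a)\qquad\text{for all }a\le b.$$
Set $\theta_0(\mu)=\kappa/\mu$, and let $\theta_m(\mu)$ be the largest age in $[0,\theta_{m-1}(\mu)]$ that passes test $m$. It exists because $0$ passes and $\phi^m_\mu$ is lower semicontinuous. Lowering the price makes a test easier, and any fixed age passes at low enough prices. Thus $\theta_m$ is non-increasing, with $\theta_m(0+)=\infty$ and $\theta_m(\infty)=0$.

\begin{definition}{\bf Elimination rule (ELIM):}
The grid prices of an epoch of $n$ jobs are the integer powers of $1+1/n$. For consecutive grid prices $\mu<\mu'$, the service that a job of phase $m$ needs between the ages $\theta_m(\mu')$ and $\theta_m(\mu)$ is a task of price $\mu$. Among all jobs present, the server preemptively serves tasks in decreasing order of price, and breaks ties in favor of the earlier job.
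\end{definition}

Tasks of price at least $\mu$ contain at most $\kappa/\mu$ work per job, so this order defines a schedule even though there is no highest price. The schedule is non-anticipating. Indeed, when the server reaches a task of price $\mu$ in phase $m$, every job of an earlier phase has either finished or reached age $\theta_{m-1}(\mu)$. So $\Fb_m$ is known on $[0,\theta_{m-1}(\mu)]$, which determines $\theta_m(\mu)$.

For an interval $I$ of jobs in an epoch, let $J_I(a)=\#\{i\in I:X_i>a\}$. Call the epoch \emph{good} if
\begin{equation}\label{good}
\Big|\sqrt{J_I(a)}-\sqrt{|I|\Fb(a)}\Big|\le\sqrt\kappa\qquad\text{for all }I\text{ and }a,
\end{equation}
and \emph{bad} otherwise. This refers to all $n$ sizes, whether or not the jobs have arrived.

\begin{lemma}\label{prob}
An epoch is bad with probability at most $2n^{-7}$, even conditionally on the size of any one job.
\end{lemma}
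\begin{proof}
By the Chernoff bound, a binomial variable $J$ satisfies $P(|\sqrt J-\sqrt{EJ}|>z)\le2e^{-z^2}$. Generate the sizes from uniform variables, so that $J_I(a)$ counts the uniforms below $\Fb(a)$. Apply the bound with $z=\sqrt\kappa-2\ge\sqrt\kappa/2$ to every $I$ and every level in $\{1/n,2/n,\dots,1\}$. The total failure probability is at most $2n^3e^{-\kappa/4}=2n^{-7}$. Passing to an intermediate level adds at most one to the deviation, and so does replacing one size by a prescribed value. \qed
\end{proof}

Define $w_m$ like $\widehat w_m$, with $\Fb$ in place of $\Fb_m$. Then $w_m\ge1/n\ge e^{1-\kappa/2}$, and $w_l\ge10w_m$ for $l<m$. Let $\eps_m=9w_m/\Fb$, with the value $\infty$ if $m=0$ or $\Fb=0$. The relative error $\eps_m(a)$ is non-decreasing in $a$ and non-increasing in $m$, and
\begin{equation}\label{eps}
1\wedge\eps_m(a)\le C\kappa^{3/2}\big(100^m\Fb(a)\big)^{-1/2}.
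\end{equation}
The next lemma says that a threshold is not too early, is nearly a zero of $d$, and wastes little service.

\begin{lemma}\label{thr}
In a good epoch, $\theta=\theta_m(\mu)$ has the following properties for every $\mu>0$.
\begin{enumerate}
\item[(a)] $\theta\ge b(\mu)\wedge(\kappa/\mu)$.
\item[(b)] If $m\ge1$, then $\Fb(\theta)-H(\theta)\le18w_m(\theta)$.
\item[(c)] If $\delta>0$, $\nu=\mu/(1+2\delta)$ and $\eps_m(b(\nu))\le\delta$, then $\Fb(\theta)\ge\Fb(b(\nu))/2$ and $\int_0^\theta(\nu-G)^+\le2\delta$.
\item[(d)] If $a\le\theta$, then $\int_0^a(\mu-G)^+\le3\kappa\,(1\wedge\eps_m(a))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m\ge1$, the case $m=0$ being trivial. By (\ref{good}), $w_m/2\le\widehat w_m\le2w_m$, and $|\Fb_m-\Fb|\le2w_m(a)/(3\kappa)$ on $[a,\infty)$. Hence, for $a\le b\le\kappa/\mu$, the increments of $\phi^m_\mu$ and $\phi_\mu$ from $a$ to $b$ differ by at most $w_m(a)$. It follows that
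\begin{equation}\label{pass}
\phi_\mu(\theta)\le\phi_\mu(a)+9w_m(a)\qquad\text{for all }a\le\theta,
\end{equation}
and that an age $b\le\kappa/\mu$ that fails test $l$ satisfies
\begin{equation}\label{fail}
\phi_\mu(b)>\phi_\mu(a)+w_l(a)\qquad\text{for some }a<b.
\end{equation}

(a) By (\ref{decay}), the age $b(\mu)\wedge(\kappa/\mu)$ minimizes $\phi_\mu$ to within $e^{1-\kappa}$. By (\ref{fail}) it fails no test.

(b) We first show that
\begin{equation}\label{right}
\phi_\mu(\theta)\le\phi_\mu(b)+w_m(\theta)\qquad\text{for }\theta\le b\le\kappa/\mu.
\end{equation}
Any minimizer of $\phi^m_\mu$ on $[\theta,\theta_{m-1}(\mu)]$ passes test $m$, because $\theta$ does. It therefore equals $\theta$, and (\ref{right}) follows for $b\le\theta_{m-1}(\mu)$. Now let $b$ minimize $\phi_\mu$ on $[\theta,\kappa/\mu]$, and suppose that $b>\theta_{m-1}(\mu)$. Then $b$ fails some test $l<m$. By the minimality of $b$, the age $a$ in (\ref{fail}) is below $\theta$. By (\ref{pass}), $\phi_\mu(\theta)\le\phi_\mu(a)+w_l(a)<\phi_\mu(b)$, a contradiction. This proves (\ref{right}).

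For $\eps>0$, $\nu=\mu/(1+\eps)$ and $b=b(\nu)$, we have
\begin{equation}\label{scale}
0\le(1+\eps)[\phi_\nu(\theta)-\phi_\nu(b)]=\phi_\mu(\theta)-\phi_\mu(b)+\eps\,(\Fb(\theta)-\Fb(b)).
\end{equation}
Take $\eps=\eps_m(\theta)$. We may assume that $\eps\le1/2$, since otherwise (b) is trivial. If $b\le\theta$, then (\ref{pass}) gives $\phi_\mu(\theta)-\phi_\mu(b)\le\eps\Fb(b)$. If $\theta<b\le\kappa/\mu$, then (\ref{right}) bounds this difference by $w_m(\theta)$. If $b>\kappa/\mu$, the difference is at most $2w_m(\theta)$, because (\ref{decay}) at price $\nu$ gives
$$\phi_\mu(\kappa/\mu)-\phi_\mu(b)\le\Fb(\kappa/\mu)\le e^{1-\kappa/2}.$$
In each case (\ref{scale}) is at most $18w_m(\theta)$, and Lemma \ref{charge}(a) applies.

(c) Let $b=b(\nu)$. If $b\ge\theta$ there is nothing to prove. Otherwise take $\eps=2\delta$ in (\ref{scale}). By (\ref{pass}), its right side is at most $\delta(2\Fb(\theta)-\Fb(b))$. So $\Fb(\theta)\ge\Fb(b)/2>0$. Since $H(b)=\Fb(b)$ and $H(\theta)\le\Fb(\theta)$,
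$$\Fb(\theta)\int_0^\theta(\nu-G)^+\le\int_b^\theta(\nu-G)\Fb\le\phi_\nu(\theta)-\phi_\nu(b)\le2\delta\Fb(\theta).$$

(d) The integral is at most $\mu a\le\kappa$. If $\delta=\eps_m(a)<1$, put $\nu=\mu/(1+2\delta)$. Then $\int_0^a(\nu-G)^+$ is zero if $b(\nu)\ge a$, and is at most $2\delta$ otherwise, by (c). Replacing $\nu$ by $\mu$ adds at most $2\delta\kappa$. \qed
\end{proof}

We also need to sum the errors. In a good epoch, take any $k$ jobs of phase $m$ and any ages $a_i<X_i$. Then
\begin{equation}\label{count}
\sum_i1\wedge\eps_m(a_i)\le C\kappa^{3/2}\sqrt k .
\end{equation}
To see this, let $a$ be the $l$th largest of the ages. By (\ref{good}), $(100^m\Fb(a))^{1/2}\ge\sqrt l-\sqrt\kappa$. The corresponding term is thus at most $C\kappa^{3/2}/\sqrt l$, by (\ref{eps}) if $l\ge4\kappa$ and trivially otherwise.

\subsection{A sample-path bound}

\begin{lemma}\label{pathwise}
Fix arbitrary arrival times and a time $t$ by which $k$ jobs have arrived. Let $N,Q,D$ refer to ELIM at time $t$, and let $Q'$ be the remaining charge under any other schedule. For $0<\delta\le1$,
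$$Q+D\le Q'+2\delta Q+17\delta N+\frac C\delta\log^4(1+k)+R,$$
where $R=\sum_i(q_i-\kappa_{r(i)})^++3\sum_{r\text{ bad}}n_r\kappa_r$, $r(i)$ is the epoch of job $i$, and $\kappa_r=40\log n_r$.
\end{lemma}
\begin{proof}
Let $p_i$ be the lowest price of a task served between the arrival of job $i$ and time $t$, counting idleness as price $0$. Jobs with $p_i=0$ have left under ELIM, and jobs arriving at time $t$ contribute nothing to $Q-Q'+D$. We ignore both kinds. The prices $p_i$ are non-decreasing in $i$. If job $i$ is in phase $m$ and $\mu_i$ is its smallest grid price strictly above $p_i$, then
\begin{equation}\label{ages}
X_i\wedge\theta_m(\mu_i)\le y_i\le\theta_m(p_i).
\end{equation}

Fix $p>0$ and let $i_0$ be the first job with $p_{i_0}\ge p$. When it arrived, earlier jobs had no task of price at least $p$ left. Since then the server has worked without pause on jobs $i\ge i_0$. So the ages $y_i'$ under the other schedule satisfy $\sum_{i:p_i\ge p}(y_i-y_i')\ge0$. Integrating over $p$ gives $\sum_i\nu_i(y_i-y'_i)\ge0$, where $\nu_i=p_i/(1+2\delta)$. Therefore
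$$Q-Q'\le\sum_i\int_{y_i}^{y_i'}(G-\nu_i)\le\underbrace{\sum_i\int_{y_i}^{X_i}(G-\nu_i)^+}_{\Sigma_1}+\underbrace{\sum_i\int_0^{y_i}(\nu_i-G)^+}_{\Sigma_2}.$$

We bound $\Sigma_1+\Sigma_2+D$ one epoch at a time. Since $\nu_iy_i\le\kappa$, a bad epoch contributes at most $3n\kappa+\sum(q_i-\kappa)^+$. Consider a good epoch $r$, with $N_r$ jobs present and remaining charge $Q_r$. Call a job \emph{extreme} if it is present and $\Fb(y_i)\le1/n$. By (\ref{good}), at most $4\kappa$ jobs are extreme.

\smallskip\noindent\emph{The term $\Sigma_1$.}
If job $i$ is present and not extreme, then (\ref{ages}), Lemma \ref{thr}(a) and (\ref{decay}) give $y_i\ge b(\mu_i)$. So $G\le\mu_i\le(1+1/n)(1+2\delta)\nu_i$ beyond $y_i$, and the job contributes at most $(2\delta+1/n)q_i$. An extreme job contributes at most $q_i$. The total is at most
$$2\delta Q_r+5\kappa^2+\sum(q_i-\kappa)^+.$$

\smallskip\noindent\emph{The term $D$.}
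Consider a job in phase $m\ge1$ that is present, is not extreme and has $y_i>0$. Let $t_i\ge y_i$ be the first threshold $\theta_m(\mu)$, with $\mu$ a grid price, at or after its age. Since $H(y_i)\ge H(t_i)$ and $d\le1$, Lemma \ref{thr}(b) gives
$$d(y_i)\le\Big[1-\frac{\Fb(t_i)}{\Fb(y_i)}\Big]+2\,(1\wedge\eps_m(y_i)).$$
The bracket vanishes unless the job is in the middle of a task. By the tie-breaking rule, this holds for at most one job at each price. So the nonempty intervals $(y_i,t_i)$ within a phase are disjoint. Bound the bracket by $1$ for the last of these intervals, and by $\log(\Fb(y_i)/\Fb(t_i))$ for the others. The brackets of a phase then sum to at most $1+\log n$. Extreme jobs and phase $0$ add at most $4\kappa+1$. Using (\ref{count}), and the Cauchy--Schwarz inequality over the phases, the total is at most
$$C\kappa^2+C\kappa^2\sqrt{N_r}\le\delta N_r+C\kappa^4/\delta .$$

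\smallskip\noindent\emph{The term $\Sigma_2$.}
Put $b_i=b(\nu_i)$, and let $m(i)$ be the phase of job $i$. Only jobs with $X_i>b_i$ contribute. Both $b_i$ and $\eps_{m(i)}(b_i)$ are non-increasing in $i$. Call job $i$ \emph{late} if $\eps_{m(i)}(b_i)\le\delta$, and \emph{early} otherwise.

By Lemma \ref{thr}(c), a late job contributes at most $2\delta$ and has $\Fb(\theta_{m(i)}(p_i))\ge\Fb(b_i)/2$. It also has $\Fb(b_i)\ge1/n$. So the late jobs split into at most $\kappa$ intervals $I$, on each of which $\Fb(b_i)$ varies by a factor of at most two. On such an interval, let $a=\min b_i$ and $a'=\max\theta_{m(i)}(p_i)$. Then $\Fb(a)\le4\Fb(a')$, and (\ref{good}) gives
$$J_I(a)\le\big(2\sqrt{J_I(a')}+3\sqrt\kappa\big)^2\le8J_I(a')+18\kappa .$$
The jobs counted by $J_I(a')$ are present, by (\ref{ages}). Thus the late jobs contribute at most $16\delta N_r+36\kappa^2$.

Let the last early job have phase $m^*$ and $b_i=b^*$. Every early job has $b_i\ge b^*$. If $k_m$ early jobs of phase $m$ contribute, then (\ref{good}) and (\ref{eps}) give
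$$\sum_{m\le m^*}\sqrt{k_m}\le\sum_{m\le m^*}\Big(\sqrt{100^m\Fb(b^*)}+\sqrt\kappa\Big)\le C\kappa^{3/2}/\delta .$$
Apply Lemma \ref{thr}(d) and (\ref{count}) at ages increasing to $y_i$. The early jobs contribute at most $C\kappa^{5/2}\sum_m\sqrt{k_m}\le C\kappa^4/\delta$.

\smallskip
Finally, $\kappa_r$ doubles from one epoch to the next, and epoch $r\ge2$ starts only after $\sqrt{n_r}$ arrivals. So the sum of $\kappa_r^4$ over the epochs that have started is at most $C\log^4(1+k)$. \qed
\end{proof}

\subsection{Proofs of the upper bounds}

We combine ELIM with the known part of the distribution. Let $\sigma=0$, or let $\sigma=b(\mu_0)$ for a price $\mu_0$ with $\Fb(b(\mu_0))>0$. Call a job \emph{long} if $X>\sigma$, and \emph{short} otherwise.

\begin{definition}{\bf Priority Gittins + ELIM:}
The policy $u^\sigma$
\begin{enumerate}
\item gives high priority to jobs of age $a<\sigma$, and among them serves one with the largest index $\sup_{a<b\le\sigma}(\Fb(a)-\Fb(b))/\int_a^b\Fb$, and
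\item when there is no such job, runs ELIM on the residual sizes $Y=X-\sigma$ of the long jobs of the busy period.
\end{enumerate}
\end{definition}
In particular, $u^0$ is ELIM itself.

We use the following case of Theorem V.1 of Scully and Harchol-Balter \cite{sh}. Suppose that in a stable M/G/1 queue a job of age $a$ incurs holding cost at rate $f(a)>0$. Then the mean holding cost is minimized over non-anticipating policies by serving a job with the largest index
$$\sup_{b>a}\frac{f(a)\Fb(a)-f(b)\Fb(b)}{\int_a^b\Fb},$$
with ties broken arbitrarily.

Let $u'$ be $u^\sigma$ with ELIM replaced by the least attained service rule. Let $Q'$ be the remaining charge at ages above $\sigma$ under $u'$, and put $\Psi=\av{Q'}$. Write $\alpha'=\alpha/(\alpha-1)$.

\begin{lemma}\label{stat}
For $F\in\mathcal F_\rho$ we have $\Psi\le N^*$ and
$$\ell(u^\sigma,F)\le C\big(\sqrt{\Psi\Lambda}+\Lambda\big),\qquad\text{where }\Lambda=\log^4\big(2+\Fb(\sigma)\eta^{-\alpha'}\big).$$
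\end{lemma}
\begin{proof}
Take $f=1$ before age $\sigma$ and $f=H/\Fb$ from $\sigma$ on. Then $f(\sigma)=1$ and $0<f\le1$, since $G>0$ wherever $\Fb>0$. At ages $a\ge\sigma$ the index is $G(a+)$, which is non-increasing, and is at most $\mu_0$ if $\sigma>0$. At ages $a<\sigma$, the choice $b=\sigma$ gives a ratio above $\mu_0$, because $\phi_{\mu_0}(a)>\phi_{\mu_0}(\sigma)$. Taking $b>\sigma$ cannot increase this ratio. So $u'$ is optimal for $f$. A long job has expected charge one at age $\sigma$, so the mean holding cost of $u'$ is $\av{N_{\rm short}}+\Psi$. Since $f\le1$, this is at most $N^*$. Short jobs are treated alike by $u'$ and $u^\sigma$. Hence
\begin{equation}\label{reduce}
\ell(u^\sigma,F)\le\av{N_{\rm long}}-\Psi,
\end{equation}
where $N_{\rm long}$ refers to $u^\sigma$.

The residual sizes $Y_1,Y_2,\dots$ are i.i.d.\ and independent of the high priority queue. For their distribution, the smallest minimizer at price $\mu$ is $(b(\mu)-\sigma)^+$, so their charges are given by $G(\sigma+\cdot)$. Apply Lemma \ref{pathwise} to them, on a clock that runs only while the high priority queue is empty. Here $k$ is the number of long jobs that have arrived so far in the busy period. We bound the last two terms of that lemma.

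\smallskip\noindent\emph{The term $R$.}
By Lemma \ref{charge}(b), the first sum in $R$ has stationary mean at most $\sum_rn_re^{-\kappa_r}\le1$. For the second sum we must allow for the dependence between $B$ and the sizes. We claim that
\begin{equation}\label{bias}
\eta\,E(B\mid Y_1,\dots,Y_j)\le1+(Y_1+\dots+Y_j)/E(Y).
\end{equation}
Replace these $j$ residuals by independent copies, and add work $Y_1+\dots+Y_j$ when the first long job arrives. This can only lengthen the busy period. Its mean becomes $(\rho+\pi\sum_{l\le j}Y_l)/\eta$, where $\pi$ is the probability that it contains a long job. Counting the long jobs in the first high priority busy period gives $\pi\le\Fb(\sigma)/(1-E(X\wedge\sigma))\le1/E(Y)$. This proves (\ref{bias}).

Epoch $r$ involves only the first $2n_r$ residuals. By (\ref{bias}) and Lemma \ref{prob},
$$\eta E(B;\,r\text{ is bad})\le2(1+2n_r)n_r^{-7}.$$
Summing over $r$ gives $\av R\le C$.

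\smallskip\noindent\emph{The term $\log^4(1+k)$.}
Look back from a stationary time. Let $\Gamma(t)$ be the work, and $K(t)$ the number of long jobs, that arrived in the last $t$ time units. Both $\Gamma(t)/t$ and $K(t)/t$ are reversed martingales. By the Burkholder--Davis--Gundy inequality and $\alpha\le2$, we have $E|\Gamma(t)-\rho t|^\alpha\le CMt$. The elapsed length $A$ of the busy period satisfies $\Gamma(A)\ge A$. With $t_0=\eta^{-\alpha'}$, Doob's inequality therefore gives
$$P(A>t)\le\frac{CMt}{(\eta t)^\alpha}=CM(t/t_0)^{1-\alpha}.$$
It also gives $P(\zeta>z)\le1/z$ for $\zeta=\sup_{t\ge t_0}K(t)/(\Fb(\sigma)t)$. Since $k\le\Fb(\sigma)\,\zeta\max(A,t_0)$, we obtain $\av{\log^4(1+k)}\le C\Lambda$.

\smallskip
Now take expectations in Lemma \ref{pathwise} at a fixed time $t$ on the event $\{t<B\}$. Use (\ref{nqd}), which also gives $E(Q)\le E(N)$, and then rearrange and integrate over $t$. For $\delta\le1/38$ this yields
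$$(1-19\delta)\av{N_{\rm long}}\le\Psi+C\Lambda/\delta .$$
Choose $\delta=\min(1/38,\sqrt{\Lambda/\Psi})$ and apply (\ref{reduce}). \qed
\end{proof}

\paragraph{Proof of the upper bound in Theorem \ref{main}.}
The truncated distribution determines $P(X\ge s)$. We compare it with $p^*=4eMs^{-\alpha}x^{-\alpha'}$.

If $P(X\ge s)\le p^*$, use PO-LCFS. H\"older's inequality gives $E(X;X>s)\le C\eta$, and $\Fb(s)E((X\wedge s)^2)\le C\eta^2x^{2-\alpha'}$. Since $\alpha'\ge2$, (\ref{kwbound}) bounds the loss by $C$.

Otherwise, put $\mu_0=2\alpha'(\log x)/s$ and $\sigma=b(\mu_0)$. If $\sigma\ge s$, then Lemma \ref{charge}(b) at age $s/2$ would give
$$P(X\ge s)\le\Fb(s/2)\,e^{1-\mu_0s/2}\le p^*.$$
So $\sigma<s$, and $\sigma$ is the smallest minimizer of $\phi_{\mu_0}$ on $[0,s)$. In particular, $\Fb(\sigma)>0$ and the policy $u^\sigma$ is determined by $F^s$. We use this policy.

Under $u'$ we have $W_b=\uW_b$ for every $b\ge\sigma$. Thus $Q'\le\int_0^{\mu_0}\uW_{b(\mu)}d\mu$, and (\ref{pk}) gives
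$$\eta\Psi\le\int_0^\infty a\Fb(a)\,(G(a)\wedge\mu_0)\,da\le\mu_0E((X\wedge s)^2)+sH(s)+\int_s^\infty H .$$
Since $H\le\Fb$, the last two terms add up to at most $E(X;X>s)\le Ms^{1-\alpha}$. Hence
$$\Psi\le M(\mu_0s+1)x\le Cx\log x.$$
Next, $\phi_{\mu_0}(\infty)\ge\phi_{\mu_0}(\sigma)$ means that $E(Y)\ge1/\mu_0$. Jensen's inequality then gives $\Fb(\sigma)\le M\mu_0^\alpha$. So $\Fb(\sigma)\eta^{-\alpha'}\le M(\mu_0s)^\alpha x^{\alpha'}$ and $\Lambda\le C\log^4x$. Lemma \ref{stat} now bounds the loss by $C\sqrt x\log^{5/2}x$. \qed

\paragraph{Proof of Theorem \ref{blind}.}
The inequality is Lemma \ref{stat} with $\sigma=0$. For the last assertion, apply it with $\alpha=2$. It then suffices to show that $N^*$ grows at least like a power of $1/\eta$.

Take $\mu=\eta^{1/(\xi-1)}$ and $b=b(\mu)$. As above, $E(X\mid X>b)\ge1/\mu$ if $\Fb(b)>0$. Jensen's inequality gives $E(X;X>b)\le E(X^\xi)\mu^{\xi-1}=O(\eta)$. Hence $1-E(X\wedge b)=O(\eta)$. By (\ref{nqd}), (\ref{Q}) and (\ref{pk}),
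$$N^*\ge\mu\av{\uW_b}=\Omega\big(\eta^{-(\xi-2)/(\xi-1)}\big),$$
as required. \qed

\section{Conclusion}

We studied the scheduling of an M/G/1 busy period from a truncated service time distribution, under a bound on a moment of order $\alpha\in(1,2]$. For $s\ge2$ and large $x=s^{1-\alpha}/(1-\rho)$, the smallest worst-case loss in mean sojourn time is $\sqrt x$ up to a factor of order $\log^{5/2}x$, while that of PO-LCFS is of order $x^2$. No fixed truncation level therefore gives a bounded loss at all loads, whatever policy is used. The lower bound concerns the single busy period objective of \cite{kw}, and does not apply to a server that accumulates data indefinitely. We have not tried to optimize the constants, and we leave open whether the logarithmic factor can be removed.

\end{document}
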